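# Second-Order Propagation of Initial Uncertainty in Difference-of-Convex Neural Network Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trajectories are needed to enclose, with accuracy $\delta$, the reachable sets of a continuous-time plant with a neural network controller. We assume that trajectories are bounded on a finite horizon and that the plant and the activations are differences of Lipschitz convex functions. This covers plants with Lipschitz Jacobians and ReLU networks of any depth, whose closed-loop flows need not be differentiable. We construct an embedding system with one extra state, which is convex in the initial condition and bounds all second differences of the flow. From $O(\delta^{-d/2}(1+\rho/\delta)^{d/2})$ exact simulations of this system, we cover a $d$-dimensional initial interval by cells on which the flow is affine up to $\delta$. The same cells and slopes serve all disturbance signals of size $\rho$, and the number of cells has optimal order in $\delta,\rho\le1$. Without disturbances, $O(\delta^{-(n-1)/2})$ simulations enclose the reachable sets of an interval in $\mathbb R^n$, $n\ge2$, within Hausdorff distance $\delta$. This is optimal among deterministic simulation-based methods, whereas interval embedding systems with a partitioned initial set can require order $\delta^{-(n-1)}$ trajectories. The constants depend on the dimension and the horizon.

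## I. Introduction

*Problem Description and Motivations.* An over-approximation of a reachable set is guaranteed to certify a safe system once its excess is smaller than the safety margin. The usual way to reduce the excess is to split the initial set and propagate the pieces separately. The cost then depends on how fast the error decays with the number of pieces. For smooth dynamics, Taylor's theorem makes the error quadratic in the diameter of a piece. This argument fails for ReLU controllers, because a trajectory can touch a switching surface tangentially or remain on it. The question is whether such loops are more expensive to analyze than smooth ones.

*Literature Review.* Jafarpour, Harapanahalli, and Coogan [1] introduced the interconnection-based and interaction-based embedding systems. Their main result [1, Theorem 4] states that one trajectory of either system gives an interval containing the reachable set, and that the second interval lies inside the first for linear plants. It does not bound the excess, and they observe that even the minimal embedding system can have convergence rate one. Adaptive partitioning for these systems is studied in [2]. Other closed-loop methods use Taylor models [3], polynomial zonotopes [4], or branch-and-bound in discrete time [5].

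Second-order accuracy is known under smoothness hypotheses, for set-valued integration [6], for relaxations of parametric ODEs [7], and for sampled convex hulls [8]. The adjoint embedding of [9] cancels the first-order terms of a $C^2$ vector field. The worst-case guarantees we know of that apply to continuous-time ReLU loops are first order. For example, [10] covers the reachable set of a Lipschitz system with $\widetilde O(\delta^{-n})$ random samples.

Our tools come from convex analysis. Control functions for difference-of-convex (DC) maps and their composition rule are due to Veselý and Zajíček [11], following Hartman [12]. DC decompositions have been used for neural networks [13] and for discrete-time set estimation [14]. Convexity of the flows of convex quasi-monotone systems is proved in [15], and affine bounds for a convex function from $2d+1$ samples are developed in [16]. The exponent $d/2$ for approximating convex functions goes back to Dudley [17]. Our cells are functional versions of Macbeath regions, and counting such regions through the Mahler volume is an idea of Arya, da Fonseca, and Mount [18].

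*Contributions.* First, we build an explicit $(n+1)$-dimensional embedding system which shows that the flow of a DC feedback loop is DC in the initial state. No transversality or genericity condition is needed.

Second, we give a derivative-free algorithm that covers the initial set with anisotropic cells, using only simulations of this system. Our main result, Theorem 2, strengthens the containment in [1, Theorem 4] to a two-sided estimate for DC loops. It separates the effect of the initial set from that of the disturbance, up to a prescribed error and at an explicit cost. Without disturbances, the cost is $O(\delta^{-(n-1)/2})$ simulations (Corollary 2).

Finally, we prove lower bounds that match our cell count and our disturbance-free simulation count. We also show that interval embedding systems on a partitioned initial set cannot attain these rates. Neither can polynomial models of fixed degree on axis-aligned boxes, when $d\ge3$.

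## II. Mathematical Preliminary and Notations

We write $\mathbb B$ for the closed unit $\ell_\infty$-ball, $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors, and $|\cdot|$ for the entrywise absolute value. An interval is a compact axis-aligned box. Lipschitz constants refer to $\ell_\infty$ unless stated otherwise. The symbols $c_d,C_d$ denote positive constants depending only on $d$.

The second difference of a map $F$ is
$$\Delta F(a;g)=F(a+g)+F(a-g)-2F(a).$$
A scalar function $\gamma$ is a *control function* for $F$ on a convex set if every $\gamma\pm F_i$ is convex [11]. The term is unrelated to the control input. For continuous maps, the condition is equivalent to $\|\Delta F\|_\infty\le\Delta\gamma$.

If $\psi$ is convex and $K$-Lipschitz, then comparison with its value at $(z_++z_-)/2$ gives
$$\psi(z_+)+\psi(z_-)-2\psi(z_0)\ge-K\|z_++z_--2z_0\|_\infty.\tag{1}$$

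We use two classical inequalities [19]. For compact convex $P\subset\mathbb R^d$, the Rogers–Shephard inequality gives $\operatorname{vol}(P-P)\le4^d\operatorname{vol}P$. For an origin-symmetric convex body $M$ with polar $M^\circ$, Mahler's inequality gives $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge4^d/(d!)^2$.

## III. Problem Statement

Consider a locally Lipschitz plant $\dot x=f(x,u,w)$ with $x\in\mathbb R^n$, and the controller
$$\xi^{(0)}=x,\qquad z^{(i)}=W^{(i-1)}\xi^{(i-1)}+b^{(i-1)},\qquad \xi^{(i)}=\sigma(z^{(i)})\quad(1\le i\le L),$$
$$u=N(x)=W^{(L)}\xi^{(L)}+b^{(L)},$$
where $\sigma$ acts entrywise. The closed-loop vector field is $f^{\rm c}(x,w)=f(x,N(x),w)$, and its flow is $\phi(t,x,w)$. Disturbance signals are piecewise continuous with values in an interval $\mathcal W\subset\mathbb R^q$ with center $w^\circ$.

The initial set $\mathcal X_0$ is an interval of dimension $d$, where $1\le d\le n$. We write $\mathcal R(t,\mathcal X)$ for the set reachable at time $t$ from $\mathcal X$ under all disturbance signals. We assume the following throughout.

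**(A1)** For some $R_0>0$, let $\mathcal X^+$ be the closed Euclidean $R_0$-neighborhood of $\mathcal X_0$ in its affine hull. All trajectories from $\mathcal X^+$ remain in an interval $\Omega$ on $[0,T]$. We fix an interval $\mathcal U\supseteq N(\Omega)$.

**(A2)** There is a function $s$ such that $s\pm\sigma$ are convex and $\kappa$-Lipschitz on $\mathbb R$.

**(A3)** There is a function $h$ on $\Omega\times\mathcal U$ such that, for all $i$ and all $w\in\mathcal W$, the functions $h\pm f_i(\cdot,\cdot,w)$ are convex, $K_x$-Lipschitz in $x$, and $K_u$-Lipschitz in $u$.

For a convex activation with slopes in $[0,1]$, such as ReLU or leaky ReLU, (A2) holds with $s(z)=\sigma(z)-z$ and $\kappa=1$. For $\tanh$, it holds with $s(z)=|z-\tanh z|$ and $\kappa=1$, and the sigmoid follows by rescaling.

If the gradients of the $f_i$ in $(x,u)$ are $H$-Lipschitz in the Euclidean norm, then (A3) holds with $h=\frac H2(\|x\|_2^2+\|u\|_2^2)$. For affine plants, one can take $h=0$.

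The size of the disturbance is
$$\rho=\max_{x\in\Omega,\ w\in\mathcal W}\|f^{\rm c}(x,w)-f^{\rm c}(x,w^\circ)\|_\infty .$$

**Accurate Enclosure Problem.** Given $\delta>0$, find sets $\overline{\mathcal R}(t)$ such that
$$\mathcal R(t,\mathcal X_0)\subseteq\overline{\mathcal R}(t)\subseteq\mathcal R(t,\mathcal X_0)+\delta\mathbb B\qquad\text{for all }t\in[0,T].$$

We call such sets *$\delta$-accurate enclosures*. They certify every target-avoid specification that holds with margin greater than $\delta$. Cost is measured in *simulations*, each of which returns one exact trajectory.

## IV. Control Functions and the Convex Embedding System

### A. A control function for the closed loop

Alongside the forward pass of the network, compute
$$\gamma^{(0)}=0,\qquad\gamma^{(i)}=s(z^{(i)})+\kappa|W^{(i-1)}|\gamma^{(i-1)},\qquad\nu=\mathbf 1^\top|W^{(L)}|\gamma^{(L)}.$$
Define
$$v(x)=h(x,N(x))+K_u\nu(x),\qquad\Pi=\kappa^L\,\mathbf 1^\top|W^{(L)}|\cdots|W^{(0)}|\mathbf 1,$$
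and fix $K>0$ with $K\ge K_x+K_u\Pi$.

**Proposition 1 (Closed-loop control function).** *For every $i$ and every $w\in\mathcal W$, the functions $v\pm f_i^{\rm c}(\cdot,w)$ are convex and $K$-Lipschitz on $\Omega$.*

*Proof.* We claim that, entrywise, $|\Delta\xi^{(i)}|\le\Delta\gamma^{(i)}$ and
$$|\xi^{(i)}(x)-\xi^{(i)}(x')|+|\gamma^{(i)}(x)-\gamma^{(i)}(x')|\le\kappa^i|W^{(i-1)}|\cdots|W^{(0)}|\mathbf 1\,\|x-x'\|_\infty .$$
Both claims hold for $i=0$. For the inductive step, write
$$\gamma^{(i)}\pm\xi^{(i)}=(s\pm\sigma)(z^{(i)})+\kappa|W^{(i-1)}|\gamma^{(i-1)}.$$
By (1), its second difference is at least $\kappa|W^{(i-1)}|(\Delta\gamma^{(i-1)}-|\Delta\xi^{(i-1)}|)\ge0$. This proves the first claim. The second follows from the same formula, the Lipschitz bound in (A2), and the identity $|a|+|b|=\max_\pm|a\pm b|$.

Consequently, $\|\Delta N\|_\infty\le\Delta\nu$ and
$$\|N(x)-N(x')\|_\infty+|\nu(x)-\nu(x')|\le\Pi\|x-x'\|_\infty.$$
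The latter inequality gives the Lipschitz bound. For convexity, apply (1) to $h\pm f_i$ along $x\mapsto(x,N(x))$. The first block has zero second difference, so only the constant $K_u$ enters, and
$$\Delta(v\pm f^{\rm c}_i)\ge K_u(\Delta\nu-\|\Delta N\|_\infty)\ge0.\qquad\blacksquare$$

### B. The embedding system

The *convex embedding system* is
$$\dot x=f^{\rm c}(x,w),\qquad\dot c=v(x)+Kc,\qquad c(0)=0.\tag{2}$$
We denote its last coordinate by $c(t,x,w)$, where $x$ is the initial state. Set $r(t)=\rho(e^{Kt}-1)/K$.

**Theorem 1 (Control function for the flow).** *For every disturbance signal $w$ and every $t\in[0,T]$, the following hold on $\mathcal X^+$.*

*(i) The flow satisfies*
$$\|\phi(t,x,w)-\phi(t,x',w)\|_\infty+|c(t,x,w)-c(t,x',w)|\le e^{Kt}\|x-x'\|_\infty,$$
$$\|\phi(t,x,w)-\phi(t,x,w^\circ)\|_\infty+|c(t,x,w)-c(t,x,w^\circ)|\le r(t).$$

*(ii) The function $c(t,\cdot,w)$ is a control function for $\phi(t,\cdot,w)$, and its second differences are nondecreasing in $t$.*

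*Proof.* Along (2), we have
$$\tfrac{d}{dt}(c\pm x_i)=v(x)\pm f_i^{\rm c}(x,w)+Kc.\tag{3}$$

For part (i), take two trajectories and let
$$E=\|x-x'\|_\infty+|c-c'|=\max_{i,\pm}|(c\pm x_i)-(c'\pm x_i')|.$$
Proposition 1 and (3) give $E(t)\le E(0)+\int_0^t(KE+\rho')$. Here $\rho'=0$ if the two signals agree, and $\rho'=\rho$ if one of them is $w^\circ$. Grönwall's inequality gives both bounds.

For part (ii), fix $a\pm g\in\mathcal X^+$. Let $\pi_i^\pm(t)=\Delta(c\pm\phi_i)(a;g)$, where differences are taken in the initial state. Let
$$\pi=\min_{i,\pm}\pi_i^\pm=\Delta c-\|\Delta\phi\|_\infty.$$
We have $\pi_i^\pm(0)=0$. By (3), (1), and Proposition 1, almost everywhere
$$\dot\pi_i^\pm\ge-K\|\Delta\phi\|_\infty+K\Delta c=K\pi.$$
Hence $\max\{-\pi(t),0\}\le K\int_0^t\max\{-\pi,0\}$, and Grönwall's inequality gives $\pi\ge0$. It follows that $\dot\pi_i^\pm\ge0$, so $\Delta c=(\pi_i^++\pi_i^-)/2$ is nondecreasing. $\blacksquare$

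In particular, $c_T=c(T,\cdot,w^\circ)$ is convex and $e^{KT}$-Lipschitz on $\mathcal X^+$. This one function controls the nominal flow over the whole horizon.

### C. Inclusions from $2d+1$ trajectories

**Proposition 2 (Stencil inclusion).** *Let $G=[g_1,\dots,g_d]$ satisfy $a\pm g_j\in\mathcal X^+$. Put $\Delta_j=\Delta c_T(a;g_j)$, and let $S(t)$ have columns*
$$\tfrac12\big(\phi(t,a+g_j,w^\circ)-\phi(t,a-g_j,w^\circ)\big).$$
*Then, for every $\|\theta\|_1\le1$, every $t\in[0,T]$, and every disturbance signal $w$,*
$$\|\phi(t,a+G\theta,w)-\phi(t,a,w)-S(t)\theta\|_\infty\le\sum_{j}|\theta_j|\big(\tfrac12\Delta_j+2r(t)\big).$$

*Proof.* Fix $t$ and $i$. Let $\psi_\pm=(c\pm\phi_i)(t,\cdot,w)$, and let $\psi_\pm^\circ$ be the same functions for $w^\circ$. Define
$$\chi_\pm(\theta)=\psi_\pm(a+G\theta)-\psi_\pm(a)-\tfrac12\sum_j\theta_j\big(\psi^\circ_\pm(a+g_j)-\psi^\circ_\pm(a-g_j)\big).$$
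By Theorem 1, $\chi_\pm$ is convex and $|\psi_\pm-\psi_\pm^\circ|\le r(t)$. Thus the values of $\chi_\pm$ at $e_j$ and at $-e_j$ are at most
$$\beta_j^\pm=\tfrac12\Delta\psi_\pm^\circ(a;g_j)+2r(t).$$
Since $\chi_\pm(0)=0$, convexity gives $\chi_\pm(\theta)\le\sum_j|\theta_j|\beta_j^\pm$ and $\chi_\pm(\theta)\ge-\chi_\pm(-\theta)$. Therefore $|\chi_\pm(\theta)|\le\sum_j|\theta_j|\beta_j^\pm$.

The $i$th coordinate of the error equals $(\chi_+-\chi_-)/2$. Finally, $(\beta_j^++\beta_j^-)/2\le\frac12\Delta_j+2r(t)$ by the monotonicity in Theorem 1(ii). $\blacksquare$

A single stencil already gives quadratic convergence at almost every initial point.

**Corollary 1 (Quadratic convergence without partitioning).** *Let $d=n$ and $\rho=0$. For almost every $a\in\mathcal X_0$, as $\varepsilon\to0$, a total of $2n+1$ simulations gives intervals containing $\mathcal R(t,a+\varepsilon\mathbb B)$ whose endpoints are within $O(\varepsilon^2)$ of those of the exact interval hull. The constant depends on $a$ but not on $t\in[0,T]$.*

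*Proof.* Use $G=n\varepsilon I$ and $\|\theta\|_\infty\le1/n$. Take the interval with center $\phi(t,a,w^\circ)$ and radius $\frac1n|S(t)|\mathbf 1+\frac1{2n}\sum_j\Delta_j\mathbf 1$. By Proposition 2, it contains the reachable set, and each endpoint is off by at most $\frac1n\sum_j\Delta_j$. By Alexandrov's theorem, the convex function $c_T$ has a second-order expansion almost everywhere. At such points, $\Delta_j=O(\varepsilon^2)$. $\blacksquare$

The exceptional points matter in a worst-case bound. For $\dot y=0$, $\dot z=\mathrm{ReLU}(y)$, no affine model of the flow has error $o(\varepsilon)$ on an $\varepsilon$-neighborhood of a point with $y=0$. We therefore adapt the shape of the stencil to $c_T$.

## V. Adaptive Covers of the Initial Set

Identify the affine hull of $\mathcal X_0$ with Euclidean $\mathbb R^d$, with the origin in $\mathcal X_0$. Let $R=R_0+\operatorname{diam}_2\mathcal X_0$, so that $\|x\|_2\le R$ on $\mathcal X^+$. Given $\delta>0$, set
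$$\eta=\delta+r(T),\qquad\lambda=\frac{\delta}{8\eta},\qquad\alpha=\max\Big\{\frac{e^{KT}}R,\frac{\eta}{R_0^2}\Big\},\qquad\Lambda=\frac{R\sqrt{\alpha\eta}}{\delta}.\tag{4}$$
Then $\lambda\le1/8$ and $\Lambda\ge R\sqrt{\alpha/\eta}\ge1$.

Extend $c_T$ to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal X^+}\{c_T(y)+e^{KT}\|x-y\|_2\}$. The extension is convex and $e^{KT}$-Lipschitz in the Euclidean norm. Define
$$V=c_T+\tfrac\alpha2\|\cdot\|_2^2,\qquad M(a)=\{g\in\mathbb R^d:\Delta V(a;g)\le\eta\}.$$
Each $M(a)$ is an origin-symmetric convex body, and its elements satisfy $\|g\|_2\le\sqrt{\eta/\alpha}\le R_0$. For $a\in\mathcal X_0$, membership in $M(a)$ can thus be tested with at most three nominal simulations from $\mathcal X^+$. The extension is used only in the analysis.

### A. Geometry of the regions

For a subgradient $p_a\in\partial V(a)$, write $V_a(y)=V(a+y)-V(a)-p_a^\top y$. Then $V_a\ge0$ and $V_a(g)+V_a(-g)=\Delta V(a;g)$. In particular, $V_a\le\eta$ on $M(a)$.

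**Proposition 3 (Nearby regions are comparable).** *If $y\in\frac18M(a)$, then $\frac14M(a)\subseteq M(a+y)\subseteq4M(a)$.*

*Proof.* For $y,g\in\frac12M(a)$, we have $y\pm g\in M(a)$, and so
$$\Delta V(a+y;g)=V_a(y+g)+V_a(y-g)-2V_a(y)\le2\eta.$$
The left side is convex in $g$ and vanishes at $g=0$. Hence $\frac14M(a)\subseteq M(a+y)$ whenever $y\in\frac12M(a)$.

If $y\in\frac18M(a)$, this inclusion gives $-y\in\frac12M(a+y)$. Applying it again with the two base points exchanged yields $\frac14M(a+y)\subseteq M(a)$. $\blacksquare$

**Proposition 4 (Packing bound).** *Let $0<\mu\le1/8$ and $a_1,\dots,a_m\in\mathcal X_0$. If the sets $a_k+\mu M(a_k)$ are pairwise disjoint, then*
$$m\le C_d\,\mu^{-d}(\alpha R^2/\eta)^{d/2}.$$

*Proof.* Consider the $\eta$-subdifferential
$$P(x)=\{p:V(y)\ge V(x)+p^\top(y-x)-\eta\ \text{ for all }y\},$$
which is compact and convex. We estimate the volume of the closed set
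$$\Gamma=\{(x,p):\|x\|_2\le R,\ p\in P(x)\}$$
from both sides.

For the upper estimate, let $(x,p)\in\Gamma$ with $p\neq0$, and take $y=x+Rp/\|p\|_2$. This gives
$$R\|p\|_2\le e^{KT}R+\tfrac32\alpha R^2+\eta\le\tfrac72\alpha R^2.$$
Thus $\|\alpha x+p\|_2\le5\alpha R$ on $\Gamma$. For two pairs in $\Gamma$, adding the defining inequalities gives $(p-p')^\top(x'-x)\le2\eta$. If $\alpha x+p=\alpha x'+p'$, this reads $\alpha\|x-x'\|_2^2\le2\eta$. The shear $(x,p)\mapsto(x,\alpha x+p)$, familiar from Minty's parametrization of monotone operators, preserves volume. Fubini's theorem therefore gives
$$\operatorname{vol}\Gamma\le C_d(\alpha R)^d(\eta/\alpha)^{d/2}.\tag{5}$$

For the lower estimate, fix $x$ and a boundary point $g$ of $M(x)$. Then $V_x(g)+V_x(-g)=\eta$. After replacing $g$ by $-g$ if necessary, $V_x(g)\ge\eta/2$. Take $\bar p\in\partial V_x(g)$. Then $\bar p^\top g\ge V_x(g)\ge\eta/2$, so $\tau=\eta/(2\bar p^\top g)$ lies in $(0,1]$. For all $y$,
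$$V_x(y)\ge\tau V_x(y)\ge\tau\bar p^\top(y-g)=\tau\bar p^\top y-\eta/2.$$
Thus both $p_x$ and $p_x+\tau\bar p$ lie in $P(x)$.

It follows that the support function of the symmetric set $P(x)-P(x)$ is at least $\eta/2$ on the boundary of $M(x)$. Equivalently, $P(x)-P(x)\supseteq\frac\eta2M(x)^\circ$. The Rogers–Shephard and Mahler inequalities now give
$$\operatorname{vol}P(x)\ge c_d\,\eta^d/\operatorname{vol}M(x).$$

On $a_k+\mu M(a_k)\subseteq\mathcal X^+$, Proposition 3 gives $\operatorname{vol}M(x)\le4^d\operatorname{vol}M(a_k)$. Integrating over these disjoint sets yields $\operatorname{vol}\Gamma\ge c_d\,m\mu^d\eta^d$. Comparison with (5) proves the claim. $\blacksquare$

### B. The covering algorithm

Let $\Theta=\{\theta\in\frac1d\mathbb Z^d:\|\theta\|_\infty=2\}$.

**Algorithm 1.**

1. Choose $a_1\in\mathcal X_0$. Set $G=\frac{\eta}{3\alpha R}I$ and $k=1$.
2. While $G\theta\in M(a_k)$ for some $\theta\in\Theta$, choose $j$ with $|\theta_j|=2$ and replace the $j$th column of $G$ by $G\theta$.
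3. Set $G_k=G$ and $O_k=\{a_k+G_k\theta:\|\theta\|_1<\lambda\}$. Stop if $O_1,\dots,O_k$ cover $\mathcal X_0$.
4. Choose an uncovered point $a_{k+1}\in\mathcal X_0$ on the boundary of some $O_l$ with $l\le k$. Set $G=G_l/4$, increase $k$, and return to step 2.

The point in step 4 exists because $\mathcal X_0$ is connected and the finitely many sets $O_l$ are open.

**Proposition 5 (Cost of the cover).** *Algorithm 1 stops after at most $C_d\Lambda^d$ cells and $C_d\Lambda^d$ nominal simulations. Each $G_k$ is invertible and has its columns in $M(a_k)$.*

*Proof.* We first analyze step 2. Suppose it starts with an invertible matrix whose columns lie in $M(a_k)$. Each replacement preserves these properties and doubles $|\det G|$. Since $M(a_k)$ is bounded, the loop ends. We claim that, when it does,
$$M(a_k)\subseteq G_k[-4,4]^d.\tag{6}$$
Otherwise, by scaling, $G_k\theta^*\in M(a_k)$ for some $\theta^*$ with $\|\theta^*\|_\infty=4$. Rounding $\theta^*/2$ gives $\theta\in\Theta$ with $\|2\theta-\theta^*\|_1\le1$. Then $G_k\theta$ is the midpoint of $G_k\theta^*$ and $G_k(2\theta-\theta^*)$, both of which lie in $M(a_k)$. This contradicts termination.

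Next we count replacements. At $a_1$, the initial columns have length $\tau=\eta/(3\alpha R)\le R$. They lie in $M(a_1)$ because
$$2e^{KT}\tau+\alpha\tau^2\le3\alpha R\tau=\eta.$$
Hadamard's inequality gives $|\det G|\le(\eta/\alpha)^{d/2}$, so at most $d\log_2(3\Lambda)$ replacements occur at $a_1$.

In step 4, we have $a_{k+1}-a_l\in\frac18M(a_l)$. By Proposition 3 and (6), the columns of $G_l/4$ lie in $M(a_{k+1})$, and
$$M(a_{k+1})\subseteq(G_l/4)[-64,64]^d.$$
Hence at most $\log_2(64^dd!)$ replacements occur at each later point. Each pass through the loop costs at most $3(4d+1)^d$ simulations.

It remains to count the cells. By (6), $O_k\supseteq a_k+\frac{\lambda}{5d}M(a_k)$. Put $\mu=\lambda/(85d)$. Suppose that $a_k+\mu M(a_k)$ and $a_l+\mu M(a_l)$ share a point $x$, where $k<l$. Proposition 3 gives $M(a_l)\subseteq4M(x)\subseteq16M(a_k)$. Therefore
$$a_l\in a_k+17\mu M(a_k)\subseteq O_k,$$
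although $a_l$ was uncovered. So these sets are pairwise disjoint at every stage. Proposition 4 bounds their number by $C_d\lambda^{-d}(\alpha R^2/\eta)^{d/2}\le C_d\Lambda^d$. $\blacksquare$

## VI. Reachability of Closed-Loop Systems

Let $Q_k$ be the intersection of $\mathcal X_0$ with the closure of $O_k$. Let $S_k(t)$ be the matrix of Proposition 2 for the pair $(a_k,G_k)$, and set $A_k(t)=S_k(t)G_k^{-1}$.

**Theorem 2 (Accurate reachability of the closed-loop system).** *Assume (A1)–(A3), let $\delta>0$, and define $\Lambda$ by (4). The following statements hold.*

*(i) The polytopes $Q_1,\dots,Q_m$ cover $\mathcal X_0$, and $m\le C_d\Lambda^d$. They and the matrices $A_k(t)$ are obtained from at most $C_d\Lambda^d$ nominal simulations of (2). For $\delta\le1$ and bounded $\rho$,*
$$\Lambda^d=O\big(\delta^{-d/2}(1+\rho/\delta)^{d/2}\big).$$

*(ii) For every $x\in Q_k$, every $t\in[0,T]$, and every disturbance signal $w$,*
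$$\|\phi(t,x,w)-\phi(t,a_k,w)-A_k(t)(x-a_k)\|_\infty\le\delta/2.\tag{7}$$

*(iii) If each $\mathcal E_k(t)$ is an $\varepsilon$-accurate enclosure of $\mathcal R(t,\{a_k\})$, then*
$$\overline{\mathcal R}(t)=\bigcup_{k=1}^m\Big(\mathcal E_k(t)+A_k(t)(Q_k-a_k)+\tfrac\delta2\mathbb B\Big)$$
*is a $(\delta+\varepsilon)$-accurate enclosure of $\mathcal R(t,\mathcal X_0)$. The choice $\mathcal E_k(t)=\phi(t,a_k,w^\circ)+r(t)\mathbb B$ needs no further simulation and gives $\varepsilon=r(T)$, which is zero when $\rho=0$.*

*Proof.* Part (i) follows from Proposition 5, with $2d$ additional simulations per cell for $S_k$. The last estimate holds because $r(T)$ is proportional to $\rho$ and $\alpha$ remains bounded.

For part (ii), write $x=a_k+G_k\theta$ with $\|\theta\|_1\le\lambda$. The columns of $G_k$ lie in $M(a_k)$, so $a_k\pm g_j\in\mathcal X^+$ and $\Delta_j\le\eta$. Proposition 2 bounds the error by
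$$\lambda\big(\eta/2+2r(T)\big)\le5\delta/16.$$

For part (iii), inequality (7) shows that every reachable point lies in $\overline{\mathcal R}(t)$. Conversely, a point of $\overline{\mathcal R}(t)$ is within $\varepsilon+\delta/2$ of $\phi(t,a_k,w)+A_k(t)(x-a_k)$ for some $k$, some signal $w$, and some $x\in Q_k$. By (7), it is within $\varepsilon+\delta$ of the reachable point $\phi(t,x,w)$. The final assertion follows from Theorem 1(i). $\blacksquare$

**Remark 1.**

(i) *(Relation to interval embeddings):* The sets $\mathcal E_k(t)$ may be intersected with the intervals of [1, Theorem 4] started at $a_k$. Likewise, $\overline{\mathcal R}(t)$ may be intersected with those started at $\mathcal X_0$. The result keeps the accuracy in part (iii) and lies inside both the interconnection-based and the interaction-based intervals.

(ii) *(Dependence on the data):* The number $\Lambda$ depends on the state dimension and on the network only through $K$ and $\rho$. The numbers of activation regions and switching times do not appear. The bound is exponential in $KT$ and at least exponential in $d$. It does not count the polyhedral operations in step 4 of Algorithm 1.

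For a full-dimensional initial set, it is enough to cover the boundary.

**Corollary 2 (Enclosures from the boundary).** *Assume (A1)–(A3) with $d=n\ge2$, and let $\delta\le1$. Then $O(\delta^{-(n-1)/2})$ nominal simulations determine $(\delta+r(T))$-accurate enclosures of $\mathcal R(t,\mathcal X_0)$ for all $t\in[0,T]$. In particular, the enclosures are $\delta$-accurate when $\rho=0$.*

*Proof.* Apply Theorem 2 to each of the $2n$ facets of $\mathcal X_0$, with disturbance set $\{w^\circ\}$. Fix $t$, and write $F=\phi(t,\cdot,w^\circ)$ and $F^k(y)=F(a_k)+A_k(t)(y-a_k)$. On $\partial\mathcal X_0$, define
$$\widehat F_i(x)=\min_k\min_{y\in Q_k}\big\{F_i^k(y)+e^{KT}\|x-y\|_\infty\big\},$$
where $k$ ranges over the cells of all facets. The map $\widehat F$ is continuous. By (7) and Theorem 1(i), it satisfies $\|\widehat F-F\|_\infty\le\delta/2$.

Let $\mathcal Y_0=\widehat F(\partial\mathcal X_0)+\frac\delta2\mathbb B$. Let $\mathcal Y$ be the union of $\mathcal Y_0$ with the points outside $\mathcal Y_0$ about which $\widehat F$ has nonzero winding number (Brouwer degree).

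For $y\notin\mathcal Y_0$, the linear homotopy from $\widehat F$ to $F|_{\partial\mathcal X_0}$ avoids $y$, so the two winding numbers agree. The flow map $F$ is continuous and injective. Its degree at $y$ is therefore $\pm1$ if $y\in F(\mathcal X_0)$, and zero otherwise. Since also $\mathcal Y_0\subseteq F(\partial\mathcal X_0)+\delta\mathbb B$, we obtain
$$F(\mathcal X_0)\subseteq\mathcal Y\subseteq F(\mathcal X_0)+\delta\mathbb B.$$
By Theorem 1(i), $\mathcal Y+r(t)\mathbb B$ is the required enclosure. $\blacksquare$

For additive disturbances, the term $\varepsilon$ in Theorem 2 can be made arbitrarily small by a gridding scheme of standard type (cf. [20]).

**Corollary 3 (Additive disturbances).** *Assume (A1)–(A3) and $f(x,u,w)=f_0(x,u)+Dw$. For $\delta\le1$ and bounded $\rho$, one obtains $2\delta$-accurate enclosures of $\mathcal R(t,\mathcal X_0)$ from $O\big(\delta^{-d/2}(1+\rho/\delta)^{d/2+2n+q+1}\big)$ simulations.*

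*Proof.* We may assume $\rho>0$. Below, $C$ depends only on $n,q,K,T$. Fix $a=a_k$ and an integer $J\ge1$, and put $\tau=T/J$. Let $\mathcal W_J\subset\mathcal W$ be the uniform grid with $J+1$ points per coordinate. Every $w\in\mathcal W$ has a grid point $w'$ with $\|D(w-w')\|_\infty\le\rho/J$.

Set $Z_0=\{a\}$, and let $Z_{l+1}$ be a maximal $\rho/J^2$-separated subset of
$$\{\phi(\tau,z,w'):z\in Z_l,\ w'\in\mathcal W_J\}.$$
These points are reachable, so they lie within $r(T)$ of the nominal state. Hence each $Z_l$ has at most $CJ^{2n}$ points, and the construction uses at most $CJ^{2n+q+1}$ simulations.

Replacing a signal by its mean over one step changes the trajectory by at most $2\rho\tau e^{K\tau}$ during that step. The two disturbance integrals agree at the end of the step, and $f^{\rm c}$ is $K$-Lipschitz. The endpoint therefore changes by at most $2K\rho\tau^2e^{K\tau}$. Rounding the mean and passing to the separated subset add at most $C\rho/J^2$.

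Let $E_l$ be the supremum of the distances from points of $\mathcal R(l\tau,\{a\})$ to $Z_l$. We have shown that $E_{l+1}\le e^{K\tau}E_l+C\rho/J^2$, and so $E_l\le C\rho/J$. With $l=\lfloor t/\tau\rfloor$, the set
$$\mathcal E_k(t)=\phi(t-l\tau,Z_l,w^\circ)+(C\rho/J)\mathbb B$$
is then a $C\rho/J$-accurate enclosure of $\mathcal R(t,\{a\})$, after increasing $C$. Choose $J=\lceil C\rho/\delta\rceil$ and apply Theorem 2. $\blacksquare$

## VII. Lower Bounds and Comparisons

### A. Optimality of the rates

**Theorem 3 (Optimality).**

*(i) Let $d\ge1$, $\delta\in(0,1]$, and $\rho\in[0,1]$. There is an affine plant with a ReLU controller, with disturbance size $\rho$, with $T=R_0=1$ and $K=7d$, and with a unit $d$-cube as $\mathcal X_0$, for which every cover of $\mathcal X_0$ by convex subsets satisfying (7) has at least*
$$9^{-d}\,\delta^{-d/2}(1+\rho/\delta)^{d/2}$$
*members.*

*(ii) Let $n\ge2$. There is a family of disturbance-free systems satisfying (A1)–(A3) with common $\mathcal X_0,\Omega,v,K,T,R_0$, for which the following holds. Every deterministic algorithm that accesses the system only through simulations of (2) and returns $\delta$-accurate enclosures needs at least $c_n\delta^{-(n-1)/2}-1$ simulations in the worst case.*

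*Proof.* For part (i), take states $y,z\in\mathbb R^d$ and $\zeta\in\mathbb R$, with
$$\dot y=0,\qquad\dot\zeta=\beta+w,\qquad\dot z_j=u_j=\mathrm{ReLU}(g(y_j)-\zeta),\qquad|w|\le\rho.$$
Initially, $y\in[0,1]^d$, $\zeta=0$, and $z=0$. Let $\ell$ be the length of the projection of a cell onto the $y_j$-axis. It suffices to show $\ell\le9\delta/\sqrt{\delta+\rho}$, since the claim then follows by comparing volumes.

If $\rho\le8\delta$, take $\beta=1$ and $g(y)=y$. For $w=0$, we get $z_j(1)=y_j^2/2$. By (7), second differences within a cell are at most $2\delta$. Thus $(\ell/2)^2\le2\delta$, which gives the required bound.

If $\rho>8\delta$, take $\beta=0$ and
$$g(y)=\sqrt\rho\,\mathrm{ReLU}(y)+2\sqrt\rho\sum_{1\le l\le2/\sqrt\rho}(-1)^l\,\mathrm{ReLU}\big(y-l\sqrt\rho/2\big).$$
On $[0,1]$, this is a triangle wave with values in $[0,\rho/2]$ and slopes $\pm\sqrt\rho$. The difference between the values of $z_j(1)$ for $w\equiv-\rho$ and for $w\equiv\rho$ is
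$$H(y_j)=\frac\rho2+g(y_j)-\frac{g(y_j)^2}{2\rho}.$$
By (7), $H$ oscillates by at most $2\delta$ on a cell. Between consecutive breakpoints of $g$, the function $H$ is monotone and $|H'|\ge\sqrt\rho/2$. An interval of length $\ell$ contains a subinterval of length at least $\frac12\min\{\ell,\sqrt\rho\}$ with no interior breakpoint. Hence $\sqrt\rho\min\{\ell,\sqrt\rho\}\le8\delta$. Since $\rho>8\delta$, we get $\ell\le8\delta/\sqrt\rho$, as required.

In both cases, the absolute weights defining $g$ sum to at most $5$. Writing $\zeta=\mathrm{ReLU}(\zeta)-\mathrm{ReLU}(-\zeta)$ gives $\Pi\le7d$. We can take $h=0$, $K_x=0$, and $K_u=1$, so $K=7d$ is admissible.

For part (ii), take $N=0$ with zero weights, $\mathcal X_0=[-1,1]^n$, $T=R_0=1$, and
$$\dot y=0,\qquad\dot z=\psi(y),\qquad y\in\mathbb R^{n-1}.$$
Here $\psi$ is any smooth function with $|\psi|$, $\|\nabla\psi\|_1$, and $\|\nabla^2\psi\|_2$ at most one. All these systems share $\Omega=[-3,3]^n$, $v=h=\frac12\|y\|_2^2$, and $K=3n$.

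Suppose the algorithm uses $m$ simulations when $\psi=0$. Each has a constant value of $y$. Some open subcube of $[-1,1]^{n-1}$ with side at least $c_n(m+1)^{-1/(n-1)}$ contains none of these values. This subcube supports an admissible bump $\psi$ of height at least $c_n(m+1)^{-2/(n-1)}$.

The bump changes none of the simulations, so the output is unchanged. It raises the maximum of $z(1)$ by its height, which must therefore be at most $\delta$. $\blacksquare$

### B. Comparison with axis-aligned partitioning

**Proposition 6 (Limits of interval partitions).**

*(i) For each $n\ge2$, there is a linear closed loop without disturbances, with $\mathcal X_0=[-1,1]^n$, for which the following holds. Suppose $\mathcal X_0$ is covered by $m$ intervals, each propagated by an embedding system of [1] with any inclusion function. If the union of the results is a $\delta$-accurate enclosure at $T=2\pi$, then $m\ge(\sqrt n\,\delta)^{-(n-1)}$.*

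*(ii) For each $d\ge2$, there is a linear plant with a two-neuron ReLU controller and a $d$-dimensional $\mathcal X_0$ for which the following holds. If $\mathcal X_0$ is covered by $m$ subintervals, on each of which the time-one flow is within $\delta$ of a polynomial of degree at most $k$, then $m\ge c_{d,k}\,\delta^{-(d-1)}$ for a constant $c_{d,k}>0$.*

*Proof.* For part (i), let $\bar e=(0,1,\dots,1)^\top/\sqrt{n-1}$ and $A=e_1\bar e^\top-\bar e e_1^\top$, and consider $\dot x=Ax$. Since $e^{2\pi A}=I$, the reachable set at time $2\pi$ is $\mathcal X_0$.

By [1, Proposition 5], the interval produced by any inclusion function contains the one produced by the minimal inclusion function. For the latter, the center evolves by $A$ and the radius vector evolves by $|A|$, because $A$ has zero diagonal. Take an initial interval with center $a$ and radius vector $b$ that meets the facet $x_1=1$. Its final upper bound on $x_1$ is at least
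$$a_1+\cosh(2\pi)\,b_1+\sinh(2\pi)\,\bar e^\top b\ge1+\|b\|_\infty/\sqrt n.$$
Accuracy forces $\|b\|_\infty\le\sqrt n\,\delta$. Comparing areas on the facet gives the bound.

For part (ii), take $\dot y=0$, $\dot z=|\mathbf 1^\top y|$, and $\mathcal X_0=[-1,1]^d\times\{0\}$. Let $E_k>0$ be the error of best uniform approximation of $|\cdot|$ on $[-1,1]$ by polynomials of degree at most $k$.

Suppose a subinterval $[\underline y,\overline y]$ meets the hyperplane $\mathbf 1^\top y=0$, and put $b=\min\{-\mathbf 1^\top\underline y,\ \mathbf 1^\top\overline y\}$. Restricting the polynomial to the diagonal from $\underline y$ to $\overline y$ gives $bE_k\le\delta$. All points of the subinterval on the hyperplane are within $\ell_1$-distance $b$ of a single corner. The subinterval therefore covers area at most $C_d(\delta/E_k)^{d-1}$ of the hyperplane. The section of the cube by this hyperplane has positive area, which proves the claim. $\blacksquare$

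*Discussion.* The systems in Theorem 3(ii) are smooth. Thus, without disturbances, ReLU feedback loops have the same worst-case simulation exponent as systems with bounded second derivatives. Proposition 6(i) shows that Corollary 2 halves the exponent available from [1, Theorem 4] with a partitioned initial set, however accurate the network verifier is. Proposition 6(ii) shows that, for $d\ge3$, raising the order of a Taylor model on axis-aligned boxes cannot match the $O(\delta^{-d/2})$ affine cells of Theorem 2.

## VIII. Conclusions

For neural network feedback loops with DC plants and activations, one additional state gives a convex function that controls the nonlinearity of the flow over a finite horizon. Simulations of this embedding system yield a cover of the initial set whose size has optimal order in the accuracy and the disturbance size. Without disturbances, they yield $\delta$-accurate enclosures at the optimal cost $O(\delta^{-(n-1)/2})$.

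When $\rho\gg\delta$, our optimality result concerns the model (7). We do not claim that the total cost in Corollary 3 is optimal. The analysis assumes exact trajectories, and an implementation with validated integration remains to be developed.
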